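# The Price of Protecting Rare Subpopulations in Localized Adaptive Risk Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Localized Adaptive Risk Control (L-ARC), due to Zecchin and Simeone (2024), calibrates a kernel threshold function online so that risk is controlled across subpopulations. We determine how rare these subpopulations can be. After $T$ rounds, L-ARC can fail on every one of $\Omega(\sqrt T)$ samples from a single kernel neighborhood. We ask instead that, on every data sequence, each neighborhood holding at least $n$ samples have risk at most $\beta$, and that this ceiling approach the target $\alpha$ as the neighborhood grows. For the miscoverage loss and the radial basis function kernel in unrestricted dimension, we prove that no such algorithm can guarantee that its long-term risk converges to $\alpha$. The smallest possible limiting error is $\exp(-n\,\mathrm{kl}(\beta\|\alpha))$, up to a factor polynomial in $n$. A new algorithm attains it from loss feedback alone, for all normalized sum-of-squares weights, with no dependence on the horizon or the dimension. If the usual $T^{-1/2}$ convergence is required, the smallest subpopulation in this class that can be protected has $(1+o(1))\log T/(2\,\mathrm{kl}(\beta\|\alpha))$ samples.

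## 1 Introduction

Adaptive risk control (ARC) uses feedback to steer the average loss of a set predictor to a target level on any data sequence (Gibbs and Candès, 2021; Feldman et al., 2022). An average can hide groups that are badly served. Zecchin and Simeone (2024) addressed this problem with L-ARC, whose threshold depends on the input through a kernel.

Suppose, for example, that a diagnostic model is calibrated on a million scans, of which a few hundred come from one small clinic. A calibrator run at that clinic alone would have enough feedback to correct a large error. One would like the shared calibrator to do the same, although nobody has marked the clinic as a group and its scans lie among the others in a high-dimensional feature space. This paper shows that such protection is possible, that it has an unavoidable cost, and how large that cost is.

### 1.1 Localized Adaptive Risk Control

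At time $t$, an algorithm observes an input $X_t\in\mathcal X$. Using a score $s$ and a threshold function $g_t$, it outputs the set

$$C_t=C(X_t,g_t)=\{y\in\mathcal Y: s(X_t,y)\le g_t(X_t)\}.\tag{1}$$

It then receives the loss $L_t=\mathcal L(C_t,Y_t)$, such as the miscoverage loss $\mathbb 1\{Y_t\notin C_t\}$. For a target $\alpha\in(0,1)$, write $r_t=L_t-\alpha$. Given a kernel $k$, L-ARC uses $g_t=f_t+c_t$, starting from zero, with

$$c_{t+1}=c_t+\eta_tr_t,\qquad f_{t+1}=(1-\lambda\eta_t)f_t+\eta_tr_t\,k(X_t,\cdot).\tag{2}$$

These thresholds lie in the reproducing kernel Hilbert space (RKHS) $\mathcal G$ of the kernel $k+1$.

Zecchin and Simeone give two guarantees. The first concerns i.i.d. data and the time-averaged threshold. It bounds the limiting risk, reweighted by a non-negative $w\in\mathcal G$, by $\alpha$ plus a gap proportional to an RKHS norm of $w$ divided by $\mathbb E[w(X)]$. The second concerns arbitrary bounded sequences. It bounds the distance between $\alpha$ and the long-term risk $\bar L(T)=\frac1T\sum_{t\le T}L_t$ by $O(T^{-1/2})$ plus a term that does not vanish. The first bound deteriorates for rare subpopulations. The second leaves open whether localization must have a lasting cost.

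### 1.2 Local Sample Size and Local Risk

We measure localized risk on the sets that were actually issued, so that it is defined for every sequence. For a weight $w\ge0$, define the *local sample size*, the *excess loss* and the *local risk* as

$$N_T(w)=\sum_{t=1}^Tw(X_t),\qquad D_T(w)=\sum_{t=1}^Tw(X_t)r_t,\qquad \bar L_T(w)=\alpha+\frac{D_T(w)}{N_T(w)}.\tag{3}$$

We also use $D_T(w)$ for signed $w$. The basic weights are the *neighborhoods* $k(\mu,\cdot)$, with $\mu\in\mathcal X$.

An algorithm gives *$(n,\beta)$-protection* on a class $\mathcal V$ at time $T$ if, on every data sequence,

$$\bar L_T(w)\le\beta\quad\text{for all }w\in\mathcal V\text{ with }N_T(w)\ge n.\tag{4}$$

It is *consistent* on $\mathcal V$ if, for every $\beta>\alpha$, there is an $n$ for which it gives $(n,\beta)$-protection at all times.

Always predicting $\mathcal Y$ meets these requirements, but misses the long-term target. We therefore measure their cost by the *floor*

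$$\Gamma=\limsup_{T\to\infty}\ \sup_{\text{sequences}}|\bar L(T)-\alpha|.\tag{5}$$

For finitely many disjoint groups there is no cost: one copy of ARC per group, with a constant step size, is consistent and has floor zero.

### 1.3 The Price of Protection

Let $\mathrm{kl}(\beta\|\alpha)=\beta\log\frac\beta\alpha+(1-\beta)\log\frac{1-\beta}{1-\alpha}$. For the miscoverage loss and the radial basis function (RBF) kernel in unrestricted dimension, Section 2.3 establishes the following results.

- Every deterministic algorithm that is consistent on neighborhoods has a positive floor. Among those that give $(n,\beta)$-protection, the best floor is
$$\exp\big(-n\,\mathrm{kl}(\beta\|\alpha)+O(\log n)\big).\tag{6}$$
It is attained by a variant of L-ARC that also protects a larger class of sum-of-squares weights.

- Suppose that $|D_T(w)|=O(\|w\|_{\mathcal G}\sqrt T)$ is required for all $w\in\mathcal G$, which includes the long-term guarantee of ARC. Then the least size at which sum-of-squares weights can be protected is
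$$\frac{\log T}{2\,\mathrm{kl}(\beta\|\alpha)}+O(\log\log T).\tag{7}$$

Section 3 gives two examples in which protection stops at size $\sqrt T$. One applies to every algorithm when all non-negative RKHS weights are allowed. The other applies to L-ARC on a single neighborhood.

## 2 Protecting Rare Subpopulations

### 2.1 Setting

**Assumption 1 (Bounded scores and controllable loss).** Scores lie in $[0,S]$ with $S>0$, and losses lie in $[0,1]$. For every $y$, we have $\mathcal L(\mathcal Y,y)\le\alpha\le\mathcal L(\emptyset,y)$.

**Assumption 2 (Kernel with a square root).** There is a map $\psi$ from $\mathcal X$ to the unit sphere of a real Hilbert space such that $k(x,x')=\langle\psi(x),\psi(x')\rangle^2$.

Assumption 2 holds in every dimension for the RBF kernel $\exp(-\|x-x'\|^2/l)$, whose square root is the RBF kernel with length scale $2l$. It also holds for the Laplace and Cauchy kernels. We consider three classes of weights:

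$$\begin{aligned}
\mathcal B&=\{k(\mu,\cdot):\mu\in\mathcal X\},\\
\mathcal S&=\Big\{\textstyle\sum_i\langle h_i,\psi(\cdot)\rangle^2:\ \sum_i\|h_i\|^2\le1\Big\},\\
\mathcal W_1&=\{w\in\mathcal G: w\ge0,\ \|w\|_{\mathcal G}\le1\}.
\end{aligned}\tag{8}$$

The last is the class of Zecchin and Simeone, normalized so that sample sizes are meaningful.

These classes are nested. Taking $h=\psi(\mu)$ shows that the convex set $\mathcal S$ contains $\mathcal B$. Next, let $P_x$ be the orthogonal projection onto $\psi(x)$. The map $x\mapsto P_x$ is a feature map for $k$ under the Hilbert–Schmidt inner product. The operator $\sum_ih_ih_i^\top$ has Hilbert–Schmidt norm at most its trace, so $\mathcal S\subseteq\mathcal W_1$.

### 2.2 Guarded L-ARC

Guarded L-ARC (G-ARC) has a step size $\eta>0$, a radius $\rho\ge S$ and a tolerance $\epsilon\in(0,1]$. Its threshold has two parts. The first is the L-ARC update with a projection in place of regularization:

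$$\tilde g_1=0,\qquad \tilde g_{t+1}=\Pi_\rho\big(\tilde g_t+\eta r_t(k(X_t,\cdot)+1)\big),\tag{9}$$

where $\Pi_\rho$ projects onto the ball of radius $\rho$ in $\mathcal G$.

The second part is a sum of *guards*, indexed by pairs $j=(m,i)$ with $m\in\{2,4,8,\dots\}$ and $1\le i<m$. Set $\theta_m=\alpha\epsilon/(4m^4)$. Guard $j$ maintains the operator

$$E^j_t=\theta_m\exp\Big(\sum_{\tau<t}(\log b^j_\tau)P_{X_\tau}\Big),\qquad\text{where}\quad b^j_\tau=\Big(1-\frac1m\Big)\Big(1+\frac{i}{m}\cdot\frac{r_\tau}{\alpha}\Big),\tag{10}$$

and outputs

$$u^j_t(x)=\min\Big\{1,\frac{m}{\alpha^2}\,\xi^j_t(x)\Big\},\qquad\text{where}\quad \xi_t^j(x)=\big\langle\psi(x),E_t^j(I-E_t^j)^{-1}\psi(x)\big\rangle.\tag{11}$$

The threshold used in (1) is

$$g_t(x)=\tilde g_t(x)+3\rho\sum_ju^j_t(x).\tag{12}$$

Appendix B shows that the inverse exists and that the series converges.

If distinct inputs had orthogonal features, each eigenvalue of $E^j_t$ would be the capital of a gambler who bets on excess loss at one input. The guard enlarges the prediction set before any capital reaches one. The operator form does the same for overlapping neighborhoods without listing them.

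Each guard can be evaluated from the Gram matrix of $\psi(X_1),\dots,\psi(X_t)$. Up to a horizon $T$, only the $O(T)$ guards with $m<2(T+2)$ are needed.

### 2.3 Theoretical Guarantees

In all lower bounds and examples, the loss is the miscoverage loss and $k$ is the RBF kernel on $\mathcal X=\ell^2$. This space contains every $\mathbb R^d$.

#### 2.3.1 Lower Bound

**Theorem 1.** *Fix $0<\alpha<\beta<1$. There are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $T\ge n+2$ be integers, and set*

$$\Delta_n=c\,n^{-3}e^{-n\,\mathrm{kl}(\beta\|\alpha)}.$$

*Let $(\mathcal V,N_0)$ be either $(\mathcal B,\,T^{1/3}/2)$ or $(\mathcal S,\,T/(2n+4))$. For every deterministic algorithm, there is a sequence on which at least one of the following holds:*

*(a) some $w\in\mathcal V$ has $N_T(w)\ge n$ and $\bar L_T(w)>\beta$;*

*(b) $\bar L(T)\le\alpha-\Delta_n$;*

*(c) the neighborhood $w_0=k(0,\cdot)$ has $N_T(w_0)\ge N_0$ and $\bar L_T(w_0)\ge\alpha+\Delta_n$.*

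*For $\mathcal V=\mathcal B$, the inputs lie in dimension $\lceil64\log T\rceil+1$. For $\mathcal V=\mathcal S$, their norms are bounded independently of $T$.*

*Proof.* See Appendix A. ∎

Thus an algorithm that protects small neighborhoods must either be conservative overall or move risk to a large neighborhood. The proof chooses only the inputs. It applies even if the algorithm sees the labels in advance, and it applies to every run of a randomized algorithm if inputs may depend on past losses.

#### 2.3.2 Worst-Case Guarantees of G-ARC

**Theorem 2.** *Let Assumptions 1 and 2 hold, and set $C_\alpha=\log(64/\alpha)+2+1/\alpha$. On every sequence and at every time $T$, G-ARC has the following properties.*

*For every $w\in\mathcal S$ with $N_T(w)>0$ and $\bar L_T(w)>\alpha$,*

$$N_T(w)\,\mathrm{kl}\big(\bar L_T(w)\,\|\,\alpha\big)\le\log\frac1\epsilon+4\log\big(N_T(w)+2\big)+C_\alpha.\tag{13}$$

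*For every $w\in\mathcal G$,*

$$\frac{|D_T(w)|}{T}\le\|w\|_{\mathcal G}\Big(\frac{\rho}{2\eta T}+\frac{S+\eta}{\rho}+3\epsilon\Big).\tag{14}$$

*For every $g\in\mathcal G$ with $\|g\|_{\mathcal G}\le\rho$,*

$$\sum_{t=1}^Tr_t\big(g(X_t)-g_t(X_t)\big)\le\frac{\|g\|^2_{\mathcal G}}{2\eta}+\eta T+3\rho\epsilon T.\tag{15}$$

*Proof.* See Appendix B. ∎

The bound (13) depends on the data only through the subpopulation's own sample size. It involves neither the horizon, the dimension, the length scale nor the diameter of the inputs. With the *default tuning* $\eta=S$ and $\rho=S/\epsilon$, the bound (14) becomes

$$\frac{|D_T(w)|}{T}\le\|w\|_{\mathcal G}\Big(5\epsilon+\frac1{2\epsilon T}\Big).\tag{16}$$

Since $\|1\|_{\mathcal G}\le1$, this also bounds $|\bar L(T)-\alpha|$.

Protection is compatible with learning good thresholds. For the miscoverage loss, convexity shows that the left side of (15) bounds the pinball regret against $g$. The tuning $\eta=ST^{-1/2}$, $\rho=ST^{1/4}$, $\epsilon=T^{-3/4}$ gives regret $O(\sqrt T)$ against each fixed $g\in\mathcal G$ and long-term error $O(T^{-1/4})$. It still gives protection at size $O(\log T)$.

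There is also a statistical consequence. Let $\Lambda_T=\log(1/\epsilon)+4\log(T+2)+C_\alpha$. Weights in $\mathcal S$ are at most one, so (13) and Pinsker's inequality give $D_T(w)\le\sqrt{N_T(w)\Lambda_T/2}$. Suppose the data are i.i.d., the test pair $(X,Y)$ is an independent copy, and $\tau$ is drawn independently and uniformly from $\{1,\dots,T\}$. Taking expectations and applying Jensen's inequality yields, for every $w\in\mathcal S$ with positive mean,

$$\mathbb E\Big[\frac{w(X)}{\mathbb E[w(X)]}\,\mathcal L(C(X,g_\tau),Y)\Big]\le\alpha+\sqrt{\frac{\Lambda_T}{2T\,\mathbb E[w(X)]}}.\tag{17}$$

#### 2.3.3 The Optimal Trade-off

**Theorem 3.** *Fix $0<\alpha<\beta<1$, and consider deterministic algorithms for the miscoverage loss and the RBF kernel on $\ell^2$.*

*(i) Let $\mathcal V$ be $\mathcal B$ or $\mathcal S$. Let $\Gamma^*(n)$ be the infimum of the floor over algorithms that are consistent on $\mathcal V$ and give $(n,\beta)$-protection on $\mathcal V$ at all times. There are $c,C>0$ such that, for all large integers $n$,*

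$$c\,n^{-3}e^{-n\,\mathrm{kl}(\beta\|\alpha)}\ \le\ \Gamma^*(n)\ \le\ C\,n^4e^{-n\,\mathrm{kl}(\beta\|\alpha)}.$$

*(ii) Fix $A\ge6$. Let $n^*_{\mathcal V}(T)$ be the least positive integer $n$ for which some algorithm gives $(n,\beta)$-protection on $\mathcal V$ at time $T$ and satisfies, on every sequence,*

$$|D_T(w)|\le A\|w\|_{\mathcal G}\sqrt T\quad\text{for all }w\in\mathcal G.\tag{18}$$

*Then, as $T\to\infty$,*

$$n^*_{\mathcal S}(T)=\frac{\log T}{2\,\mathrm{kl}(\beta\|\alpha)}+O(\log\log T),\qquad n^*_{\mathcal W_1}(T)=\Theta(\sqrt T).$$

*Proof.* See Appendix C. ∎

For comparison, consider an oracle whose misses are independent Bernoulli($\alpha$) variables. Let it visit $T/n$ well-separated inputs $n$ times each. Each input has risk above $\beta$ with probability $e^{-(1+o(1))n\,\mathrm{kl}(\beta\|\alpha)}$. The oracle therefore needs $n\ge(1-o(1))\log T/\mathrm{kl}(\beta\|\alpha)$, as in the law of Erdős and Rényi (1970). G-ARC protects subpopulations of half that size, on every sequence.

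## 3 Examples

Call two points *remote* if their kernel value is at most $T^{-2}$.

### 3.1 All Non-Negative RKHS Weights

The class $\mathcal S$ in (13) cannot be replaced by $\mathcal W_1$.

**Proposition 1.** *Let $X_1,\dots,X_T$ be pairwise remote. If $\bar L(T)\ge\alpha/2$, then some $w\in\mathcal W_1$ has $N_T(w)\ge\sqrt{\alpha T}/2$ and $\bar L_T(w)\ge1-2/(\alpha T)$.*

*Proof.* Let $K\ge\alpha T/2$ be the number of misses, and set $w=(2K)^{-1/2}\sum_{t:L_t=1}k(X_t,\cdot)$. The off-diagonal kernel values sum to at most one, so $\|w\|^2_{\mathcal G}\le(K+1)/(2K)\le1$. The missed rounds have total weight at least $\sqrt{K/2}$, and the covered rounds have total weight at most $(2K)^{-1/2}$. Hence $N_T(w)\ge\sqrt{K/2}$ and $1-\bar L_T(w)\le1/K$. ∎

### 3.2 L-ARC Without Guards

The weight in Proposition 1 is scattered over many points. L-ARC fails at the same size on one neighborhood, and a constant step size does not repair it.

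**Proposition 2.** *Let $\mathcal Y=[0,S]$ and $s(x,y)=y$. Run L-ARC either with $\eta_t=\eta_1t^{-1/2}$ and $0\le\lambda\le1/\eta_1$, or with a fixed step size $\eta$ and $\lambda=0$. For all large $T$, there are a sequence and a neighborhood $w\in\mathcal B$ with $N_T(w)=\Omega(\sqrt T)$ and $\bar L_T(w)\ge1-1/T$.*

*Proof.* See Appendix D. ∎

## 4 Related Work

The closest work is that of Zecchin and Simeone (2024), who brought the reweighted criterion of Gibbs et al. (2023) to online risk control. Worst-case coverage for finitely many groups is studied by Bastani et al. (2022), Ramalingam et al. (2025), Angelopoulos et al. (2025) and Bharti et al. (2026). The best such bounds adapt to the size of each group, but grow with the logarithm of the number of groups. Applying them to a net of neighborhoods therefore introduces the dimension. Dimension-free bounds of the order (18) are known from kernel defensive forecasting (Vovk, 2007; Dwork et al., 2025), and are informative only for local sample sizes above $\sqrt T$. Lai and Raskutti (2026) localize the calibration scores and analyze marginal coverage. Gui et al. (2026) and Liu (2026) study what a hard marginal constraint costs in agreement with an oracle and in set size, respectively. We know of no earlier horizon-free and dimension-free bound like (13), nor of an earlier lower bound on its cost.

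Our proofs borrow several ideas. The lower bound replicates a payoff in a binomial market (Cox et al., 1979), a device closely related to Cover's (1965) analysis of binary prediction. Kernel sums of squares as models of non-negative functions are developed by Marteau-Ferey et al. (2020). Betting as a route to bounds in terms of $\mathrm{kl}$ appears in Orabona and Jun (2024), and Bharti et al. (2026) use betting for group coverage. Matrix exponential updates and their kernel form are due to Tsuda et al. (2005) and Kuzmin and Warmuth (2007). The use of a spectral barrier to avoid a logarithm of the dimension follows Batson et al. (2012).

## 5 Conclusion and Limitations

Worst-case risk control can be extended from the whole population to every kernel neighborhood of a given size $n$. The price is a long-term error that is exponentially small in $n$ but never zero, and its exponent is exactly $\mathrm{kl}(\beta\|\alpha)$.

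The results have several limitations. Theorem 1 uses inputs that depend on past losses and a dimension that grows with $T$. It does not cover i.i.d. data or a fixed dimension. Nor does it imply a floor for L-ARC, which gives no horizon-free protection. The local guarantee is one-sided, as is that of Zecchin and Simeone, and (17) concerns a random iterate rather than the averaged threshold. The constant $1/2$ in (7) is proved optimal for $\mathcal S$, but not for $\mathcal B$. Finally, G-ARC stores all inputs and needs more computation than L-ARC, and we have not tested it empirically.

## A Proof of Theorem 1

We present the algorithm with many small subpopulations, one after another. Protection forbids too many misses in any of them. By moving each input slightly, we turn this restriction into a fixed amount of excess loss in the neighborhood of the origin.

By rescaling the inputs, we may assume $l=1$. Set

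$$M=n+2,\qquad q=\lfloor\beta(M+1)\rfloor+3,\qquad \pi=\Pr[\mathrm{Bin}(M,\alpha)\ge q].$$

Since $0\le q-\beta M\le4$, we can choose $n_0$ so that $q/M\in[\beta,(1+\beta)/2]$. The function $\mathrm{kl}(\cdot\|\alpha)$ is Lipschitz on this interval. The standard lower bound on a binomial probability therefore gives

$$\pi\ge\frac{e^{-M\,\mathrm{kl}(q/M\|\alpha)}}{M+1}\ge\frac{c'}{n}\,e^{-n\,\mathrm{kl}(\beta\|\alpha)}$$

for some $c'=c'(\alpha,\beta)>0$. Choose $c$ so that $\Delta_n\le\pi/(4M^2)$ for all $n\ge n_0$.

Divide time into $J=\lfloor T/M\rfloor\ge T/(2M)$ full blocks of length $M$, followed by a possibly empty block $J+1$. Suppose $t$ is the $i$-th round of a full block, and let $K_{i-1}$ be the number of misses so far in that block. Define

$$p_t=\Pr[\mathrm{Bin}(M-i,\alpha)=q-1-K_{i-1}]\in[0,1],$$

where $K_{i-1}$ is treated as a fixed number. In block $J+1$, set $p_t=0$. Each $p_t$ is determined before round $t$.

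**Lemma 1.** *In a full block with fewer than $q$ misses, $\sum_tp_tr_t=-\pi$.*

*Proof.* Let $Q_i(z)=\Pr[z+\mathrm{Bin}(M-i,\alpha)\ge q]$. Then

$$Q_{i-1}(z)=\alpha Q_i(z+1)+(1-\alpha)Q_i(z),\qquad p_t=Q_i(K_{i-1}+1)-Q_i(K_{i-1}).$$

For either value of $L_t\in\{0,1\}$, it follows that $Q_i(K_i)-Q_{i-1}(K_{i-1})=p_t(L_t-\alpha)$. Summing over the block gives $Q_M(K_M)-Q_0(0)=0-\pi$. ∎

Let $v_1,\dots,v_{J+1}$ be unit vectors and let $R>0$; both are chosen below. In block $j$, present the input

$$X_t=\Big(Rv_j,\ \sqrt{-\log(1-p_t/M)}\Big)$$

with an arbitrary label. With $\omega=e^{-R^2}$, the neighborhood of the origin satisfies

$$w_0(X_t)=\omega(1-p_t/M),\qquad\text{so that}\qquad \omega T/2\le N_T(w_0)\le\omega T.\tag{19}$$

**Lemma 2.** *For either choice of $(\mathcal V,N_0)$, we can choose $R$ and the $v_j$ so that $\omega T/2=N_0$ and the following holds. For each $j\le J$, some $w_j\in\mathcal V$ takes values in $[1-2/M,1]$ on block $j$ and has total weight at most one on all other rounds.*

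*Proof.* Write $\mu_j=(Rv_j,0)$.

For $\mathcal V=\mathcal B$, let $d=\lceil64\log T\rceil$ and draw the $v_j$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, a given pair has inner product above $1/4$ with probability at most $e^{-d/32}\le T^{-2}$. There are fewer than $T^2$ pairs, so we can fix a choice in which all these inner products are at most $1/4$.

Set $R^2=\frac23\log T$, so that $\omega=T^{-2/3}$, and take $w_j=k(\mu_j,\cdot)$. On block $j$, this weight equals $1-p_t/M$. On any other round, it is at most $e^{-3R^2/2}=1/T$.

For $\mathcal V=\mathcal S$, take the $v_j$ orthonormal and set $R^2=\log M$, so that $\omega=1/M$. Recall that $\langle\psi(x),\psi(x')\rangle=e^{-\|x-x'\|^2/2}$. Since $\langle\psi(\mu_j),\psi(0)\rangle=\sqrt\omega$, the vector

$$h_j=\frac{\psi(\mu_j)-\sqrt\omega\,\psi(0)}{\sqrt{1-\omega}}$$

has unit norm. Take $w_j=\langle h_j,\psi(\cdot)\rangle^2$. Outside block $j$, both $\langle\psi(\mu_j),\psi(X_t)\rangle$ and $\sqrt\omega\,\langle\psi(0),\psi(X_t)\rangle$ equal $\omega\sqrt{1-p_t/M}$, so $w_j$ vanishes. On block $j$, it equals $(1-1/M)(1-p_t/M)\in[1-2/M,1]$. ∎

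These choices also give the claims about the dimension and the norms of the inputs.

Suppose first that some full block $j$ has at least $q$ misses. By Lemma 2, we have $n=M-2\le N_T(w_j)\le M+1$. The missed rounds have weight at least $q(1-2/M)\ge q-2>\beta(M+1)$. Hence (a) holds.

Otherwise, Lemma 1 applies to every full block. By (19),

$$D_T(w_0)=\omega\Big(D_T(1)+\frac{\pi J}{M}\Big)\ge\omega\big(D_T(1)+2\Delta_nT\big).$$

If (b) fails, then $D_T(1)>-\Delta_nT$. In that case $D_T(w_0)\ge\omega\Delta_nT\ge\Delta_nN_T(w_0)$, and (c) holds. ∎

## B Proof of Theorem 2

We first show that every eigenvalue of every guard stays below one, and that the guards have little effect on the update (9). We then derive the three bounds.

We use the following extension of the Golden–Thompson inequality (Araki, 1990; see also Ando and Hiai, 1994). For real symmetric matrices $H,H'$ and every unitarily invariant norm,

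$$\|e^{H+H'}\|\le\|e^{H/2}e^{H'}e^{H/2}\|.\tag{20}$$

For a matrix $0\prec E\prec I$, define the potential

$$\Phi(E)=-\log\det(I-E)=\sum_{p\ge1}\frac{\operatorname{tr}E^p}{p}\ \ge0.$$

**Lemma 3.** *Let $0\prec E\prec I$, let $\psi$ be a unit vector, and let $a>-1$. Set*

$$\xi=\psi^\top E(I-E)^{-1}\psi,\qquad E'=\exp\big(\log E+\log(1+a)\,\psi\psi^\top\big).$$

*If $a\xi<1$, then $E'\prec I$ and $\Phi(E')\le\Phi(E)-\log(1-a\xi)$.*

*Proof.* Let $\tilde E=E^{1/2}(I+a\psi\psi^\top)E^{1/2}\succ0$ and $y=(I-E)^{-1/2}E^{1/2}\psi$. Then $\|y\|^2=\xi$ and

$$I-\tilde E=(I-E)^{1/2}(I-a\,yy^\top)(I-E)^{1/2}.$$

Thus $\tilde E\prec I$ and $\Phi(\tilde E)=\Phi(E)-\log(1-a\xi)$.

Since $\exp(\log(1+a)\psi\psi^\top)=I+a\psi\psi^\top$, inequality (20) compares $E'$ with $\tilde E$. For the operator norm it gives $E'\prec I$. For the Schatten $p$-norm it gives $\operatorname{tr}(E')^p\le\operatorname{tr}\tilde E^p$. Dividing by $p$ and summing gives $\Phi(E')\le\Phi(\tilde E)$. ∎

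**Lemma 4.** *G-ARC is well defined, and $\|E^j_t\|<1$ for all $j$ and $t$. Moreover, for every $T$,*

$$\sum_{t=1}^Tr_t\sum_ju^j_t(X_t)\ge-\epsilon T.\tag{21}$$

*Proof.* We argue by induction on $t$, starting from $E^j_1=\theta_mI$. Suppose that $\|E^j_t\|<1$ for all $j$, so that (11) is defined.

Since $0<b^j_\tau\le1/\alpha$, we have $\|E_t^j\|\le\theta_m\alpha^{-t}$. For fixed $t$, this gives $u_t^{(m,i)}=O(m^{-3})$ uniformly in $i$ and $x$. The series in (12) therefore converges.

Fix $j=(m,i)$, and write

$$a=b^j_t-1,\qquad \xi=\xi^j_t(X_t),\qquad \tilde\xi=\min\{\xi,\alpha^2/m\}=\frac{\alpha^2}{m}u^j_t(X_t).$$

Note that $|a|\le1/\alpha$. If $\xi>\tilde\xi$, then $u^j_t(X_t)=1$. Since $|\tilde g_t(x)|\le\sqrt2\rho$ and all guards are non-negative, this forces $g_t(X_t)\ge(3-\sqrt2)\rho\ge S$. The prediction set is then $\mathcal Y$, so $r_t\le0$ and $a<0$. In all cases, therefore,

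$$a\xi\le a\tilde\xi\le\alpha/m\le1/2.$$

Any finite-dimensional subspace containing $\psi(X_1),\dots,\psi(X_t)$ is invariant under $E_t^j$ and $E^j_{t+1}$, and both operators equal $\theta_mI$ on its orthogonal complement. Lemma 3, applied on such a subspace, gives $\|E^j_{t+1}\|<1$. This completes the induction.

Now fix $T$ and compute $\Phi$ on the span of $\psi(X_1),\dots,\psi(X_T)$, which has dimension at most $T$. We have $-\log(1-z)\le z+z^2$ for $z\le1/2$, and $a^2\tilde\xi\le1/m$. Lemma 3 thus gives

$$\Phi(E^j_{t+1})-\Phi(E^j_t)\le-\log(1-a\tilde\xi)\le\Big(a+\frac1m\Big)\tilde\xi=\gamma_j\,r_t\,u^j_t(X_t),$$

where $\gamma_j=(1-1/m)\,\alpha i/m^2\ge\alpha/(2m^2)$.

The potential is non-negative, and it starts at no more than $-T\log(1-\theta_m)\le2\theta_mT$. Summing over time gives

$$\sum_{t=1}^Tr_tu^j_t(X_t)\ge-\frac{2\theta_mT}{\gamma_j}\ge-\frac{\epsilon T}{m^2}.$$

There are fewer than $m$ guards for each $m$, and $\sum_m1/m=1$ over $m\in\{2,4,\dots\}$. Summing over the guards proves (21). ∎

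**Proof of (13).** By Lemma 4, for every $j=(m,i)$,

$$\sum_{t=1}^T(\log b^j_t)P_{X_t}\preceq\log(1/\theta_m)\,I.$$

Let $w\in\mathcal S$. Evaluating this quadratic form at each vector in the representation (8) of $w$ and summing gives

$$\sum_{t=1}^Tw(X_t)\log b^j_t\le\log(1/\theta_m).\tag{22}$$

Write $N=N_T(w)$ and $\ell=\bar L_T(w)\in(\alpha,1]$. Define

$$F(z)=\ell\log(1-z+z/\alpha)+(1-\ell)\log(1-z),$$

omitting the second term if $\ell=1$. For $z=i/m$, we have

$$1+zr_t/\alpha=L_t(1-z+z/\alpha)+(1-L_t)(1-z).$$

By concavity of the logarithm and $\log(1-1/m)\ge-2/m$, inequality (22) implies

$$NF(i/m)\le\log(1/\theta_m)+2N/m.\tag{23}$$

This also holds for $i=0$, since $F(0)=0$.

At $z^*=(\ell-\alpha)/(1-\alpha)$, we have $F(z^*)=\mathrm{kl}(\ell\|\alpha)$. Also $F'\le1/\alpha$ on $[0,z^*)$. Choose a power of two $m$ with $N+2\le m<2(N+2)$, and let $i=\lceil mz^*\rceil-1\in\{0,\dots,m-1\}$. Then $0<z^*-i/m\le1/m$, and (23) gives

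$$N\,\mathrm{kl}(\ell\|\alpha)\le NF(i/m)+\frac{N}{\alpha m}\le\log\frac{4m^4}{\alpha\epsilon}+2+\frac1\alpha.$$

Substituting $m<2(N+2)$ proves (13). ∎

**Proof of (15).** Let $\|g\|_{\mathcal G}\le\rho$. The projection in (9) does not increase the distance to $g$, and $\|k(x,\cdot)+1\|_{\mathcal G}^2=2$. Hence

$$\|\tilde g_{t+1}-g\|_{\mathcal G}^2\le\|\tilde g_t-g\|_{\mathcal G}^2-2\eta r_t\big(g(X_t)-\tilde g_t(X_t)\big)+2\eta^2.$$

Summing gives $\sum_tr_t(g(X_t)-\tilde g_t(X_t))\le\|g\|_{\mathcal G}^2/(2\eta)+\eta T$. By (12) and (21), replacing $\tilde g_t$ by $g_t$ increases the left side by at most $3\rho\epsilon T$. ∎

**Proof of (14).** If $g_t(X_t)<0$, the prediction set is empty and $r_t\ge0$. If $g_t(X_t)\ge S$, it is $\mathcal Y$ and $r_t\le0$. Since $|r_t|\le1$, we have $r_tg_t(X_t)\le S$ in every case. For $w\ne0$, apply (15) to $g=\pm\rho w/\|w\|_{\mathcal G}$ to obtain

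$$\frac{\rho\,|D_T(w)|}{\|w\|_{\mathcal G}}\le ST+\frac{\rho^2}{2\eta}+\eta T+3\rho\epsilon T.$$

Dividing by $\rho T$ proves (14). ∎

## C Proof of Theorem 3

Write $\kappa=\mathrm{kl}(\beta\|\alpha)$. The function $N\mapsto N\kappa-4\log(N+2)$ is increasing for $N\ge4/\kappa$. By (13), G-ARC therefore gives $(n,\beta)$-protection on $\mathcal S$ at all times whenever

$$n\ge4/\kappa\qquad\text{and}\qquad n\kappa-4\log(n+2)\ge\log(1/\epsilon)+C_\alpha.\tag{24}$$

For every $\beta\in(\alpha,1)$, this holds for all large $n$. So G-ARC is consistent on $\mathcal S$, and hence on $\mathcal B$.

**Part (i).** For large $n$, the choice $\epsilon=e^{C_\alpha}(n+2)^4e^{-n\kappa}$ is at most one and satisfies (24). With the default tuning, (16) shows that the floor is at most $5\epsilon$.

For the lower bound, take any admissible algorithm and apply Theorem 1 with the class $\mathcal B\subseteq\mathcal V$. Protection rules out (a). Consistency at level $\alpha+\Delta_n/2$ rules out (c) for all large $T$, because $T^{1/3}/2\to\infty$. Thus, for every large $T$, some sequence satisfies (b). The floor is at least $\Delta_n$.

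**Part (ii).** Use the default tuning with $\epsilon=T^{-1/2}$. Then (16) implies (18), and (24) holds for some $n=\log T/(2\kappa)+O(\log\log T)$. This is the upper bound on $n^*_{\mathcal S}(T)$.

For the lower bound, let $n=\max\{n^*_{\mathcal S}(T),n_0\}=O(\log T)$. Apply Theorem 1 with the class $\mathcal S$ to an algorithm attaining $n^*_{\mathcal S}(T)$. Protection rules out (a). Both $1$ and $w_0$ have norm at most one in $\mathcal G$. By (18), case (b) gives $\Delta_nT\le A\sqrt T$, and case (c) gives $\Delta_nT/(2n+4)\le A\sqrt T$. In either case,

$$c\,n^{-3}e^{-n\kappa}\le\frac{A(2n+4)}{\sqrt T}.$$

Hence $n\kappa\ge\frac12\log T-O(\log\log T)$. In particular $n>n_0$ for large $T$, so $n=n^*_{\mathcal S}(T)$.

For $\mathcal W_1$, condition (18) itself gives protection at size $A\sqrt T/(\beta-\alpha)$. It also gives $\bar L(T)\ge\alpha/2$ for large $T$. Proposition 1 then rules out protection at any size up to $\sqrt{\alpha T}/2$. ∎

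## D Proof of Proposition 2

In both cases, we make the algorithm miss all of its $n=\Omega(\sqrt T)$ visits to a point $\mu$ that is remote from every other input. The neighborhood $k(\mu,\cdot)$ then has weight $n$ on these misses and weight at most $1/T$ elsewhere, which proves the claim. Inputs remote from a point contribute only $O(1/T)$ to the value of $f_t$ there. We take $T$ large throughout.

**Decreasing step size.** Let $n=\lfloor S\sqrt T/(8\eta_1)\rfloor$. In the first $T-n$ rounds, present pairwise remote inputs with score $0$. If $c_t>S/3$, the round is covered and $c_t$ falls by $\alpha\eta_t$. Otherwise, $c_t$ rises by at most $\eta_t$. Thus $c_t\le S/3+\eta_1$ throughout this phase.

The step sizes between times $T/4$ and $T/2$ sum to $\Omega(\sqrt T)$, so $c_t\le S/3$ at some time in that range. From then until the end of the phase, $c_t\le S/3+2\eta_1/\sqrt T$.

In the last $n$ rounds, present $\mu$ with score $S$. Each step size is now at most $2\eta_1/\sqrt T$ and enters both $c_t$ and $f_t(\mu)$. Therefore

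$$g_t(\mu)\le S/3+4n\eta_1/\sqrt T+o(1)<S,$$

and all $n$ rounds are missed.

**Fixed step size.** Rescale so that $l=1$. Here $g_t(x)=\eta\sum_{i<t}r_i(k(X_i,x)+1)$, and the scores may be arbitrary.

First present the orthonormal vectors $e_1,\dots,e_M$, with $M=\lfloor T/2\rfloor$. During this phase, $g_t(e_t)=\eta(1+e^{-2})\sum_{i<t}r_i$. The sum rises when the threshold is negative and falls when it is at least $S$, so it remains $O(1)$.

Let $r=(r_1,\dots,r_M)$ and $z=r/\|r\|$. Then $k(e_i,z)=e^{-2}e^{2z_i}$. Since $|z_i|\le1$ and $z_i$ has the sign of $r_i$, we have $r_i(e^{2z_i}-1)\ge r_iz_i/2$. Using $\|r\|\ge\min\{\alpha,1-\alpha\}\sqrt M$, we obtain

$$g_{M+1}(z)\ge\tfrac12\eta e^{-2}\|r\|-O(1)\ge c_0\sqrt T$$

for some constant $c_0>0$.

Next present $z$ for $n_1=\lfloor c_0\sqrt T/(4\eta)\rfloor$ rounds. Each round lowers the threshold at $z$ by at most $2\eta$, so it stays above $S$. All these rounds are covered, and the sum of the $r_t$ becomes $-\alpha n_1+O(1)$.

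Then present a remote point $\mu$ for $n=\lfloor\alpha n_1/4\rfloor$ rounds. Its threshold is at most $\eta(-\alpha n_1+2n)+O(1)<0$, so all these rounds are missed. Present $e_1$ in the remaining rounds. ∎
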